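# ON THE LIMIT OF THE SOR METHOD FOR CONVEX LINEAR COMPLEMENTARITY PROBLEMS: DOUBLY EXPONENTIAL BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected SOR and JOR methods converge on every solvable linear complementarity problem whose matrix is symmetric positive semidefinite with unit diagonal. We ask how large the computed solution can be when the iteration starts at the origin. For JOR with equal weights, its norm is at most twice the least norm of a solution. For cyclic SOR with any fixed relaxation parameter in $(0,2)$, we prove that in $n$ variables the ratio can exceed $\exp(\exp(\kappa\sqrt n))$ for large $n$, and that it never exceeds $\exp(O(n^32^n))$. The constants depend only on the relaxation parameter. Bounds of the same form hold for the best constant in the $O(1/k)$ estimate of the objective in terms of the initial distance to the solution set. No restriction is placed on sparsity or conditioning.

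Running title: **The Limit of SOR for LCP.**

## 1. Introduction

This paper concerns the solution selected by the SOR method when it is applied to the linear complementarity problem (*LCP*)

$$z\ge 0,\qquad Mz+b\ge 0,\qquad z^t(Mz+b)=0. \tag{1}$$

The $n\times n$ matrix $M$ is symmetric positive semidefinite with positive diagonal, and we scale the variables so that $m_{ii}=1$. We assume that the solution set $Z$ is nonempty. It consists of the minimizers of $F(z)=\frac12z^tMz+b^tz$ on $\mathbb R^n_+$, and we write $F^*$ for the minimum.

The early theory [15] dealt with accumulation points of the iterates. De Pierro and Iusem [9] and Luo and Tseng [13] proved that the whole sequence converges, even if $Z$ is unbounded. Convergence is eventually linear; see [9] for nondegenerate limits and [14] in general. The proof in [9] shows that the steps are summable, with a bound that depends on the data through the rate of a dual method.

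Let $d$ be the distance from the starting point to $Z$. Two questions remain after those results:

(i) How far from the starting point can the limit be, compared with $d$?

(ii) How large can $k\,(F(z^k)-F^*)$ be after $k$ sweeps, compared with $d^2$?

For JOR with equal weights and no over-relaxation, the two ratios are at most $2$ and $n/2$. For SOR applied to a consistent linear system, the first ratio is $O(n)$ (see Section 6).

The usual $O(1/k)$ estimates for cyclic methods [5], [10] do not answer (ii). They involve the radius of a level set, which is infinite when $Z$ is unbounded. Kamri, Glineur, Hendrickx and Necoara [11] study smooth unconstrained problems in terms of $d$. They give numerical evidence of an $O(1/k)$ rate for two and three blocks, and they prove that the worst case is at least the number of blocks times that of gradient descent. Sun and Ye [16] prove a gap of order $n^2$ between cyclic and randomized coordinate descent for linear systems. These lower bounds are polynomial in the dimension.

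We show that for SOR the answers to (i) and (ii) are doubly exponential. Our main result, Theorem 5.1, is as follows. For each $\omega\in(0,2)$ there is $\kappa>0$ such that, for all large $n$, some problem (1) makes the cyclic SOR sequence with parameter $\omega$ and $z^0=0$ satisfy

$$\big|\lim_k z^k\big|\ \ge\ e^{e^{\kappa\sqrt n}}\,\min_{z\in Z}|z|>0,\qquad \sup_k\,k\,(F(z^k)-F^*)\ \ge\ e^{e^{\kappa\sqrt n}}\,d^2. \tag{2}$$

This includes the projected Gauss–Seidel method. In the other direction, Theorem 3.1 bounds both ratios by $\exp(O(n^32^n))$, uniformly in $M$, $b$ and $z^0$. The gap between $\sqrt n$ and $n$ in the top exponent remains open.

For the lower bound we construct a polygonal path with about $2^p$ edges, along which the scale grows geometrically. We then find a linear program with only $O(p^2)$ constraints whose value function forces an oblique descent flow to follow that path (Section 4). Finally, we obtain the flow as a limit of SOR sequences (Section 5).

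Steering a method by a rapidly decaying convex function goes back to Baillon [3]; see also [7]. Recursive doubling is the device of Klee and Minty [12]. Small linear programs with exponentially many scales appear in [1], and auxiliary variables are used to compress exponentially many inequalities in [6]. The upper bound in Section 3 follows the usual finite length argument for descent methods [2], with an inequality that is uniform in the data, in the spirit of [8].

## 2. The Algorithms and Their Basic Properties

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. Complex spaces are regarded as real Euclidean spaces, and $\mathrm i$ is the imaginary unit.

The algorithms commute with positive diagonal changes of variables. For a general positive diagonal, the estimates of Section 3 therefore hold in the norm $\|z\|=(\sum_i m_{ii}z_i^2)^{1/2}$. Until Section 5 we keep $m_{ii}=1$, so that $|m_{ij}|\le1$ and $\|z\|=|z|$.

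**The Sequential Algorithm (SOR).** A step with index $i$ and parameter $\alpha$ replaces $z_i$ by

$$\max\{0,\ z_i-\alpha(Mz+b)_i/m_{ii}\} \tag{3}$$

and leaves the other components unchanged. We start at $z^0\ge0$, and all parameters lie in $[\varepsilon,2-\varepsilon]$, where $0<\varepsilon\le1$.

**Definition 2.1.** The control is *almost cyclic with constant* $C$ if every index occurs in any $C$ consecutive steps. We group the steps into *rounds* of $C$ steps. The point reached after $k$ rounds is $z^k$, and $\ell_k$ is the sum of the lengths of the steps leading from $z^k$ to $z^{k+1}$. *Cyclic SOR* uses the indices $1,\dots,n$ in this order and a fixed parameter $\omega$. Its rounds are called *sweeps*.

**The Parallel Algorithm (JOR with equal weights).** Here

$$z^{k+1}=\max\{0,\ z^k-(\alpha_k/n)(Mz^k+b)\},$$

with the maximum taken componentwise. The eigenvalues of $M$ lie in $[0,n]$, so this map is nonexpansive. It fixes $Z$, and hence $|z^k-z^0|\le2d$. For $\alpha_k=1$, Theorem 3.1 of [4] gives $F(z^k)-F^*\le nd^2/(2k)$.

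From now on only the sequential algorithm is considered.

**Proposition 2.1.** For all $k\ge0$,

$$F(z^k)-F(z^{k+1})\ge\frac{\varepsilon}{4C}\,\ell_k^2. \tag{4}$$

For $k\ge1$ there is $w\ge0$ with $w^tz^k=0$ such that $g^k=Mz^k+b-w$ satisfies

$$|g^k|\le\frac{2\sqrt n}{\varepsilon}\,\ell_{k-1}. \tag{5}$$

**Proof.** Suppose that a step changes $z_i$ by $\delta$, and let $\pi=(Mz+b)_i$ before the step. By (3), $\pi\delta\le-\delta^2/\alpha$. So $F$ decreases by at least $(1/\alpha-1/2)\delta^2\ge\varepsilon\delta^2/4$, and (4) follows from the Schwarz inequality.

Define $w_i=\pi+\delta/\alpha$, using the last step with index $i$ before $z^k$. By (3), $w_i\ge0$ and $w_iz_i^k=0$. Also $|g_i^k|\le(1+1/\varepsilon)\ell_{k-1}$, which gives (5). □

For cyclic SOR, let $\rho=1/\omega-1/2$. Let $B$ be the lower triangular matrix with diagonal entries $m_{ii}/\omega$ and with entries $m_{ij}$ below the diagonal. The same proof gives, for any positive diagonal,

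$$F(z^k)-F(z^{k+1})\ge\rho\|z^{k+1}-z^k\|^2, \tag{6}$$

$$\langle B(z^{k+1}-z^k)+\nabla F(z^k),\ z'-z^{k+1}\rangle\ge0\qquad\text{for all }z'\ge0. \tag{7}$$

Since $m_{ij}^2\le m_{ii}m_{jj}$, we also have

$$|\langle Bz,z'\rangle|\le(n+1/\omega)\|z\|\,\|z'\|. \tag{8}$$

## 3. An Upper Bound Independent of the Data

Fix a point $\bar z\ge0$, not necessarily a solution. Put $\chi(x)=\min\{x^{1/2},x^{-1/2}\}$ for $x>0$. The function $\chi(x)/x$ is decreasing, and its integral over $(0,\infty)$ is $4$.

**Proposition 3.1.** There is a set $P$ of at most $4n2^n$ pairs $(\tau,r)$, with $\tau>0$ and $r\in\{0,1,2\}$, that has the following property. Let $z\ge0$, $\Delta=F(z)-F(\bar z)>0$ and $R\ge|z-\bar z|$. Let $g=Mz+b-w$, where $w\ge0$ and $w^tz=0$. Then

$$\Delta\le\sqrt{5n}\,R\,|g|\,\max_{(\tau,r)\in P}\chi\Big(\frac{\Delta}{\tau R^r}\Big). \tag{9}$$

**Proof.** For $I\subseteq\{1,\dots,n\}$, let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of the principal submatrix $M_{II}$. For vectors $z$ supported in $I$ we can write

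$$F(z)-F(\bar z)=c_0+\sum_i\big(\tfrac12\lambda_ix_i^2+p_ix_i\big),$$

where the $x_i$ are the coordinates of $(z-\bar z)_I$ in an orthonormal eigenbasis. For $h\le\operatorname{rank}M_{II}$, put $c_h=c_0-\sum_{i\le h}p_i^2/(2\lambda_i)$.

Let $P$ consist of the pairs $(\lambda_i,2)$, $(|p_i|,1)$ and $(|c_h|,0)$ with nonzero first entry, for all $I$. There are at most $(3n+1)2^n$ of them, and there is at least one if $\Delta>0$ occurs.

Write the maximum in (9) as $K^{-1/2}$. Convexity gives $\Delta\le\langle g,z-\bar z\rangle\le R|g|$, so we may assume $K>5n$. It is then enough to prove $R|g|\ge\sqrt K\Delta$.

Let $I$ be the support of $z$, and put $\tilde g_i=\lambda_ix_i+p_i$. Since $w_I=0$, we have $\sum\tilde g_i^2\le|g|^2$. By the definition of $K$, each of the numbers $\lambda_iR^2$, $|p_i|R$, $|c_h|$ is either at least $K\Delta$ or at most $\Delta/K$. Let $h$ be the number of indices with $\lambda_iR^2\ge K\Delta$.

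If $|p_i|R\ge K\Delta$ for some $i>h$, then $R|\tilde g_i|\ge(K-1/K)\Delta\ge\sqrt K\Delta$. Otherwise, completing the first $h$ squares gives

$$\Big|\Delta-c_h-\sum_{i\le h}\frac{\tilde g_i^2}{2\lambda_i}\Big|\le\frac{3n\Delta}{2K}.$$

In particular $c_h<K\Delta$, and hence $c_h\le\Delta/K$. Therefore

$$\frac\Delta2\le\sum_{i\le h}\frac{\tilde g_i^2}{2\lambda_i}\le\frac{R^2|g|^2}{2K\Delta}.\qquad\square$$

Define

$$\Delta_k=F(z^k)-F(\bar z),\qquad R_k=|z^0-\bar z|+\ell_0+\dots+\ell_{k-1}.$$

**Proposition 3.2.** If $k\ge1$ and $\Delta_k\ge0$, then $R_k\le2R_1\exp(288\,Cn^22^n/\varepsilon^2)$.

**Proof.** Let $1\le j<k$. If $\Delta_j>0$, then (4), (9) and (5) give $\ell_j^2\le a_jR_j\ell_{j-1}$, where

$$a_j=\frac{18Cn}{\varepsilon^2}\Big(1-\frac{\Delta_{j+1}}{\Delta_j}\Big)\sum_{(\tau,r)\in P}\chi\Big(\frac{\Delta_j}{\tau R_j^r}\Big).$$

If $\Delta_j=0$, then $\ell_j=0$ and the same inequality holds with $a_j=0$.

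Fix $(\tau,r)$ and put $x_j=\Delta_j/(\tau R_j^r)$. Since $R_j$ is nondecreasing,

$$\Big(1-\frac{\Delta_{j+1}}{\Delta_j}\Big)\chi(x_j)\le(x_j-x_{j+1})\frac{\chi(x_j)}{x_j}\le\int_{x_{j+1}}^{x_j}\frac{\chi(x)}x\,dx.$$

Summing over $j$ and over $P$, we get $\sum_ja_j\le288\,Cn^22^n/\varepsilon^2$.

Now $2\ell_j\le\ell_{j-1}+a_jR_j$. Thus $S_j=R_j+\ell_{j-1}$ satisfies $S_{j+1}\le(1+a_j)S_j$. The result follows because $R_k\le S_k$ and $S_1\le2R_1$. □

**Theorem 3.1.** Let (1) be solvable, and let $\Gamma=\exp(300\,Cn^22^n/\varepsilon^2)$. Under an almost cyclic control with constant $C$ and parameters in $[\varepsilon,2-\varepsilon]$, the SOR sequence converges to a solution $z^\infty$, and

$$|z^\infty-z^0|\le\sum_k\ell_k\le\Gamma d,\qquad F(z^k)-F^*\le\frac{2\sqrt n\,\Gamma^2d^2}{\varepsilon k}\quad(k\ge1).$$

**Proof.** Take for $\bar z$ the solution nearest to $z^0$. It is fixed by every step (3), so a step from $z$ has length at most $(2+2\sqrt n)|z-\bar z|$. Hence $R_1\le(5n)^Cd$, and Proposition 3.2 gives $R_k\le\Gamma d$ for all $k$. In particular the sequence converges.

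By convexity and (5),

$$k\Delta_k\le\sum_{j=1}^k\Delta_j\le\sum_{j=1}^kR_j|g^j|\le\frac{2\sqrt n}\varepsilon\,\Gamma^2d^2.$$

This also shows that the limit is a solution. □

## 4. A Long Path and a Small Linear Program

Throughout this section, $p\ge1$ is an integer and $c\ge1600p$ is a real number.

### The Path

Let $e_a,e_a',e_a''$ $(1\le a\le p)$ be the canonical basis of $\mathbb R^{3p}$, and put $N_a=4(2^a-1)$. We define a list of $N_a+1$ vectors for each level $a$. The list of level $0$ consists of the zero vector. If $v_0,\dots,v_L$ is the list of level $a-1$ and $t=\sqrt a\,e_a''$, then the list of level $a$ is

$$v_0+e_a,\ \dots,\ v_L+e_a;\qquad v_L+e_a+t,\ \ t,\ \ t+v_0+e_a';\qquad v_0+e_a',\ \dots,\ v_L+e_a'. \tag{10}$$

**Proposition 4.1.** The vectors $v_j$ of level $a$ are nonnegative and satisfy:

(a) $|v_j|^2=a$ for even $j$, and $|v_j|^2\le2a$ for odd $j$;

(b) $\langle v_j,v_k\rangle=a$ if $|j-k|=1$;

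(c) $\langle v_j,v_k\rangle\le a-1$ if $|j-k|\ge2$ and at least one of $j,k$ is even.

**Proof.** We use induction on $a$, the case $a=0$ being trivial. Both copies of the old list in (10) start at even positions. Within one copy, all inner products increase by $1$. Between the two copies they keep their old values, and by (a)–(c) these are at most $a-1$ when one index is even.

The vector $t$ is at an even position, has squared norm $a$, and is orthogonal to both copies. Each of its two neighbours is the sum of $t$ and the adjacent vector of a copy, and that vector is at an even position. So the assertions about the neighbours follow from those already proved. □

From now on $v_0,\dots,v_N$ is the list of level $p$, with $N=N_p$. Let $Y=\mathbb R\times\mathbb C^{3p}$ and $e_0=(1,0)\in Y$. For $y=(s,u)$ and $y'=(s',u')$ define

$$\beta(y,y')=ss'+\langle(1+\mathrm ic)u,u'\rangle.$$

Note that $\beta(y,y)=|y|^2$. Put

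$$\lambda=\Big(1-\frac1{8p}\Big)^{-1},\qquad\mu=4pc(2p-1),\qquad u_j=\mathrm i^jv_j,\qquad y_j=\lambda^j(\sqrt\mu,\ u_j).$$

The path has vertices $y_0,\dots,y_N$. To its $j$-th edge we associate the linear form

$$\gamma_j(y)=\lambda^{-j}\beta(y_{j-1}-y_j,\ y),\qquad1\le j\le N.$$

Let $|u|_\infty$ be the largest modulus of a coordinate of $u$, and let

$$\mathcal C=\{(s,u)\in Y:\ s\ge\sqrt{6p}\,|u|_\infty\}.$$

**Proposition 4.2.**

(a) $\gamma_j(y_{j-1})>\gamma_j(y_j)>0$.

(b) $\gamma_j(y_k)<0$ for $k\notin\{j-1,j\}$, and $\gamma_j(e_0)<0$.

(c) The vectors $e_0$, $2\sqrt\mu\,e_0-y_0$ and $y_j-y_0$ $(0\le j\le N)$ belong to $\mathcal C$.

**Proof.** Let $Q=\langle\mathrm i(u_{j-1}-u_j),u_k\rangle$. According as $k-j\equiv0,1,2,3\pmod4$, it equals

$$\langle v_{j-1},v_k\rangle,\qquad-\langle v_j,v_k\rangle,\qquad-\langle v_{j-1},v_k\rangle,\qquad\langle v_j,v_k\rangle.$$

In each case the two indices have opposite parity. By Proposition 4.1, $Q=p$ if $k\in\{j-1,j\}$, and $Q\le p-1$ otherwise.

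Since $\mu(1-1/\lambda)=c(p-\frac12)$, we have

$$\lambda^{-k}\gamma_j(y_k)=c\big(Q-p+\tfrac12\big)+\langle\lambda^{-1}u_{j-1}-u_j,u_k\rangle-\frac c{8p}\langle\mathrm iu_{j-1},u_k\rangle.$$

The last two terms together have absolute value at most $4p+c/4<c/2$. This gives the signs of all the numbers $\gamma_j(y_k)$. Moreover

$$\gamma_j(y_{j-1})-\gamma_j(y_j)=\lambda^{-j}|y_j-y_{j-1}|^2>0,\qquad\gamma_j(e_0)=-\frac{\sqrt\mu}{8p}.$$

So (a) and (b) hold.

For (c), note that $\mu\ge6400p^3$ and $|v_0|_\infty=1$. This settles the first two vectors. Let $j\ge1$ and $j'=\min\{j,p\}$. The entries of $v_j$ are $0$, $1$ or $\sqrt a$, and the entry $\sqrt a$ in position $e''_a$ can occur only if $j>N_{a-1}\ge a-1$. Hence $|\lambda^ju_j-u_0|_\infty\le2j'\lambda^j$. On the other hand,

$$\sqrt\mu\,(\lambda^j-1)\ge\sqrt\mu\,\lambda^j\frac{j'}{16p}\ge5\sqrt p\,j'\lambda^j\ge\sqrt{6p}\cdot2j'\lambda^j.\qquad\square$$

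The path repeats itself at every level. For $1\le a<p$, let $\Pi_a:Y\to Y$ exchange the coordinates along $e_{a+1}$ and $e_{a+1}'$. This involution preserves $\beta$. Since $N_a$ is divisible by $4$, (10) gives

$$y_{j+N_a+4}=\lambda^{N_a+4}\,\Pi_ay_j\quad(0\le j\le N_a),\qquad\gamma_{j+N_a+4}=\gamma_j\circ\Pi_a\quad(1\le j\le N_a). \tag{11}$$

### The Linear Program

**Definition 4.1.** A convex function has *size at most* $S$ if its epigraph is the projection of the solution set of $S$ linear inequalities. The inequalities may involve auxiliary variables.

We work with points $X=(y,\zeta)\in Y\times\mathbb R$ and put $X_j=(y_j,1)$. A *$j$-form* is a function

$$L(y,\zeta)=w\gamma_j(y)-\theta\zeta,\qquad w>0,\quad\theta\ge0.$$

By Proposition 4.2, a $j$-form satisfies $L(X_{j-1})>L(X_j)$ and is negative at all other $X_k$. Solving for $w$ and $\theta$ shows that there is a $j$-form with prescribed positive values $\phi$ at $X_{j-1}$ and $\phi'$ at $X_j$, provided that

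$$\phi'/\phi\le\gamma_j(y_j)/\gamma_j(y_{j-1}). \tag{12}$$

For $1\le a\le p$ define the sublinear function

$$H_a(y,\zeta)=\max\{0,\ -\zeta,\ \gamma_1(y),\dots,\gamma_{N_a}(y)\}.$$

**Proposition 4.3.** $H_a$ has size at most $12a$.

**Proof.** For $r=1,\dots,4$, let $h_{a,r}$ be the maximum of the $\gamma_j$ with $j\le N_a$ and $j\equiv r\pmod4$. For such $j$ and $a<p$, the coordinates of $\lambda^{-j}(y_{j-1}-y_j)$ along $e_{a+1}$ and $e_{a+1}'$ are $\lambda^{-1}\mathrm i^{r-1}-\mathrm i^r$ and $0$. Therefore the linear form $D_{a,r}=\gamma_j\circ\Pi_a-\gamma_j$ does not depend on $j$. By (11),

$$h_{1,r}=\gamma_r,\qquad h_{a+1,r}=\max\{h_{a,r},\ h_{a,r}+D_{a,r},\ \gamma_{N_a+r}\}.$$

Introduce one variable as an upper bound for each of these maxima. This uses $4+12(a-1)$ inequalities, and six more describe $H_a$. □

The next proposition is the central step. It doubles the number of edges while using only one copy of the previous linear program.

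**Proposition 4.4.** For $1\le a\le p$ there is a sublinear function $f_a:Y\times\mathbb R\to\mathbb R$ of size at most $12a^2$ such that:

(a) $0\le f_a\le H_a$;

(b) $f_a(X_j)>0$ for $0\le j\le N_a$;

(c) for $1\le j\le N_a$ there is a $j$-form $L_j\le f_a$ that equals $f_a$ at $X_{j-1}$ and $X_j$.

**Proof.** For $a=1$, choose five positive values at $X_0,\dots,X_4$ that decrease fast enough for (12). Let $L_1,\dots,L_4$ be the corresponding forms. A small positive multiple of $\max\{0,L_1,\dots,L_4\}$ has the required properties.

Suppose that $f=f_a$ has been constructed, with $a<p$. Write $H=H_a$ and $K=N_a$, and put

$$A(y,\zeta)=(\lambda^{-K-4}\Pi_ay,\ \zeta),\qquad\theta=\tfrac12f(X_K).$$

By (11), $AX_{j+K+4}=X_j$ for $0\le j\le K$. For $\nu,\delta>0$, to be chosen in this order, define

$$G(X)=\min_\Psi\ \max\Big\{0,\ \ f(\Psi)+H(X-\Psi)-\theta\zeta,\ \ \delta\big[f(\Psi)+H(\nu AX-\Psi)\big]\Big\}, \tag{13}$$

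where $\Psi$ ranges over $Y\times\mathbb R$. This is a feasible linear program that is bounded below, so the minimum is attained. The function $G$ is sublinear.

Since $f$ is sublinear and $f\le H$,

$$G(X)\ge\max\{0,\ f(X)-\theta\zeta,\ \delta\nu f(AX)\}. \tag{14}$$

Taking $\Psi=0$ in (13) gives

$$G(X)\le\max\{0,\ H(X)-\theta\zeta,\ \delta\nu H(AX)\}. \tag{15}$$

We now compute $G$ at the vertices, using $H(X_k)=0$ for $k>K$.

*Second copy.* Let $X=X_k$ with $K+4\le k\le2K+4$, and take $\Psi=\nu AX$. The second entry in (13) tends to $H(X)-\theta=-\theta$ as $\nu\to0$. Fix $\nu$ so small that this entry is negative for all these $k$. With (14) we obtain

$$G(X_k)=\delta\nu f(AX_k).$$

*First copy.* Let $X=X_k$ with $0\le k\le K$, and take $\Psi=X$. The values $f(X_k)$ decrease with $k$ by (c), so the second entry is $f(X_k)-\theta\ge\theta$. For small $\delta$ the third entry is at most $\theta$. With (14) we obtain

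$$G(X_k)=f(X_k)-\theta.$$

*The three middle vertices.* If $K<k<K+4$, then $H(X_k)=H(AX_k)=0$ by (11) and Proposition 4.2(b). So $G(X_k)=0$ by (15).

Interpolate geometrically between $\phi_K=G(X_K)=\theta$ and $\phi_{K+4}=G(X_{K+4})=\delta\nu f(X_0)$. For small $\delta$ the ratios $\phi_j/\phi_{j-1}$ satisfy (12). So for $K<j\le K+4$ there are $j$-forms $\tilde L_j$ with values $\phi_{j-1}$ at $X_{j-1}$ and $\phi_j$ at $X_j$. Put

$$\tilde f=\max\{G,\ \tilde L_{K+1},\dots,\tilde L_{K+4}\}.$$

Each $\tilde L_j$ is negative at the other vertices. Hence $\tilde f$ equals $G$ at the vertices of the two copies, and it equals $\phi_k$ at the middle ones. This proves (b) for $\tilde f$.

Property (c) holds with the forms $L_j-\theta\zeta$ on the first copy and $\tilde L_j$ in the middle. On the second copy it holds with $\delta\nu L_j\circ A$, which is a $(j+K+4)$-form by (11). These forms lie below $\tilde f$ by (14) and the definition of $\tilde f$.

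We have $H\le H_{a+1}$, $H\circ A\le H_{a+1}$ and $-\zeta\le H_{a+1}$. By (15), $\tilde f$ is therefore bounded by a multiple of $H_{a+1}$. A small positive multiple $f_{a+1}$ of $\tilde f$ satisfies (a)–(c).

Finally, the two occurrences of $f$ in (13) have the same argument, so a single variable bounding $f(\Psi)$ serves for both. The epigraph of $f_{a+1}$ is thus described by one copy of the system for $f$, two copies of the system for $H$, and seven more inequalities. Their number is at most $12a^2+24a+7\le12(a+1)^2$. □

### The Flow

Write $f(y)=f_p(y,1)$. Then $f\ge0$. By Propositions 4.2(b) and 4.4(a),

$$f(se_0)=0\qquad\text{for all }s\ge0. \tag{16}$$

Let $w_j$ be the coefficient of $\gamma_j$ in the form $L_j$ associated with $f_p$. Put $t_0=0$, $t_j=t_{j-1}+\lambda^j/w_j$ and $T=t_N$. Let $\hat y:[0,T]\to Y$ be affine on each $[t_{j-1},t_j]$, with $\hat y(t_j)=y_j$. If $V_j$ is its velocity on that interval, then

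$$L_j(y,1)=f(y_j)-\beta(V_j,\ y-y_j). \tag{17}$$

The form $\beta$ is not symmetric, so the usual monotonicity proof of uniqueness for subgradient flows does not apply. We give a direct argument.

**Proposition 4.5.** Let $\varphi:Y\to\mathbb R\cup\{+\infty\}$ be a polyhedral convex function with $\varphi\ge f$ and $\varphi(y_j)=f(y_j)$ for all $j$. Let $y:[0,T]\to\operatorname{dom}\varphi$ be absolutely continuous, with square integrable derivative and $y(0)=y_0$. Suppose that, for almost every $t$,

$$\beta(\dot y,\ y'-y)+\varphi(y')-\varphi(y)\ge0\qquad\text{for all }y'\in\operatorname{dom}\varphi. \tag{18}$$

Then $y=\hat y$.

**Proof.** The function $\varphi$ is Lipschitz on its domain, so $\varphi\circ y$ is absolutely continuous. Take $y'=y(t+h)$ in (18), divide by $h$, and let $h\to0$ from both sides. This gives $(\varphi\circ y)'=-\beta(\dot y,\dot y)$ almost everywhere.

Assume inductively that $y(t_{j-1})=y_{j-1}$. On $[t_{j-1},t_j]$ put $e=y-\hat y$ and $D=\varphi(y)-L_j(y,1)$. Then $D\ge0$ and $D(t_{j-1})=0$. By (17),

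$$\dot D=-\beta(\dot e,\dot y)=-|\dot e|^2-\beta(\dot e,V_j).$$

Taking $y'=y_j$ in (18) gives $\beta(\dot e,y_j-y)\ge D\ge0$. Since $y_j-y=(t_j-t)V_j-e$, it follows that

$$-\beta(\dot e,V_j)\le\frac{(1+c)\,|\dot e|\,|e|}{t_j-t}.$$

Fix $t'<t_j$ and put $K=(1+c)/(t_j-t')$. For $t\le t'$, integration over $[t_{j-1},t]$ gives $\int|\dot e|^2\le K\int|\dot e|\,|e|$. Hence $\int|\dot e|^2\le K^2\int|e|^2$, and

$$|e(t)|^2\le TK^2\int_{t_{j-1}}^t|e|^2.$$

By Gronwall's inequality, $e=0$ on $[t_{j-1},t']$. Letting $t'\to t_j$ completes the induction. □

## 5. The Lower Bound

Fix $\omega\in(0,2)$ and $p\ge1$, and recall that $\rho=1/\omega-1/2$. Let $m$ be the least even integer $m\ge4$ for which

$$c=\frac{\cot(\pi/m)}{2\rho}\ge1600p.$$

For fixed $\omega$ we have $m=O(p)$. We use the objects of Section 4 with this value of $c$.

### The Complementarity Problem

Consider vectors $\xi=(\xi_0,\dots,\xi_{m-1})$ with $\xi_l\in\mathbb C^{3p}$, and order their $6pm$ real coordinates block by block. Let $\mathcal O$ be the orthant in which all real coordinates of $(-1)^l\xi_l$ are nonnegative.

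The Hessian of $\frac12|\sum_l\xi_l|^2$ has unit diagonal. Its SOR matrix $B_0$ is given by

$$(B_0\xi)_l=\xi_l/\omega+\sum_{l'<l}\xi_{l'}.$$

Put $q=e^{-2\pi\mathrm i/m}$ and $\mathbf 1=(6p)^{-1/2}(1+\mathrm i,\dots,1+\mathrm i)\in\mathbb C^{3p}$. For $y=(s,u)\in Y$ define

$$(Jy)_l=m^{-1/2}\big((-1)^ls\,\mathbf 1+q^lu\big).$$

**Proposition 5.1.** $J$ is a linear isometry, $\sum_l(Jy)_l=0$, $J\mathcal C\subseteq\mathcal O$, and

$$\langle B_0Jy,Jy'\rangle=\rho\,\beta(y,y'). \tag{19}$$

**Proof.** The numbers $1,-1,q$ are distinct $m$-th roots of unity, so their sequences of powers are orthogonal. This gives the first two assertions. The third follows from the definition of $\mathcal C$.

For $q'\in\{-1,q\}$, summing a geometric series shows that $B_0$ maps $(q'^{\,l}u)_l$ to

$$\Big(\frac1\omega+\frac1{q'-1}\Big)(q'^{\,l}u)_l$$

plus a vector whose blocks are all equal. That vector is orthogonal to $JY$. The factor is $\rho$ for $q'=-1$, and it is $\rho+\frac{\mathrm i}2\cot(\pi/m)=\rho(1+\mathrm ic)$ for $q'=q$. □

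Take the system of at most $12p^2$ inequalities that describes $f(y)\le t$, and add $t\ge0$ as its first inequality. Let $\sigma$ be the vector of slacks, so that $\sigma_1=t$. As $y$, $t$ and the auxiliary variables vary freely, the points $z=(\xi,\sigma)$ with $\xi=J(y-y_0)$ fill an affine subspace. Let $\Sigma_0$ be the part of this subspace where $\xi\in\mathcal O$ and $\sigma\ge0$.

By Propositions 4.2(c) and 5.1 and by (16), $\Sigma_0$ contains:

1) for each $j$, a point with $\xi=J(y_j-y_0)$ and $\sigma_1=f(y_j)$, which we call $\bar z$ when $j=0$;

2) a half-line $z^*+\mathbb R_+r$ on which $\sigma_1=0$, where the $\xi$-parts of $z^*$ and $r$ are $J(2\sqrt\mu\,e_0-y_0)$ and $Je_0$.

For 2) we used that the recession cone of a linear image of a nonempty polyhedron is the image of its recession cone.

Add one more nonnegative component to $\sigma$, together with the equation

$$\sum_i\sigma_i=\Lambda\big(1+\langle\xi,Je_0\rangle\big). \tag{20}$$

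For large $\Lambda$, the points in 1) and the half-line in 2) extend to the resulting polyhedron, and we keep their names. Write this polyhedron as

$$\Sigma=\{z=(\xi,\sigma):\ \xi\in\mathcal O,\ \sigma\ge0,\ Ez=h\},$$

where (20) is one of the equations. The function

$$\varphi(y)=\min\{\sigma_1:\ (J(y-y_0),\sigma)\in\Sigma\}$$

satisfies the hypotheses of Proposition 4.5.

For $0<\eta<1$, consider the minimization of

$$F(z)=\frac12\Big|\sum_l\xi_l\Big|^2+\frac{\eta^2}2|Ez-h|^2+\rho\eta^3\sigma_1\qquad\text{subject to }\xi\in\mathcal O,\ \sigma\ge0. \tag{21}$$

Changing the signs of the odd blocks of $\xi$ commutes with the coordinate steps. It turns (21) into a problem of the form (1), up to an additive constant in $F$, with

$$n_p\le6pm+12p^2+2=O(p^2)$$

variables. The minimum is $0$, and it is attained at $z^*$.

The diagonal of the Hessian is positive. Its entries are at least $1$ and equal to $1+O(\eta^2)$ for $\xi$. They are at least $\eta^2$, by (20), and $O(\eta^2)$ for $\sigma$. The SOR matrix is $B=B_0+\eta^2B_1$, where $B_0$ is extended by zeros and $B_1$ does not depend on $\eta$.

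Let $z^k=(\xi^k,\sigma^k)$ be the cyclic SOR sequence for (21), with parameter $\omega$ and $z^0=0$. Since $F(\bar z)=\rho\eta^3f(y_0)>0$, Theorem 3.1 shows that there is a first index $k_0$ with $F(z^{k_0})\le F(\bar z)$. Put

$$k(t)=k_0+\lfloor t/\eta^3\rfloor.$$

### Passage to the Limit

In the next proposition and its proof, $p$ and $\omega$ are fixed and $\eta\to0$.

**Proposition 5.2.** The points $z^k$ with $k_0\le k\le k(T)+1$ are bounded independently of $\eta$. For each $t\in[0,T]$,

$$\xi^{k(t)}\to J(\hat y(t)-y_0),\qquad\liminf\sigma_1^{k(t)}\ge f(\hat y(t)).$$

**Proof.** *The initial phase.* We have $\|\bar z\|=O(\eta)$ and $F(0)=O(\eta^2)$. By (4), $\ell_k=O(\eta)$ uniformly in $k$, with lengths measured in the norm $\|\cdot\|$. If $k_0\ge2$, apply Proposition 3.2 with reference point $\bar z$ and $k=k_0-1$. Its constant does not depend on $\eta$, so $R_{k_0-1}=O(\eta)$. In every case,

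$$|\xi^{k_0}|\le\|z^{k_0}\|=O(\eta).$$

*Compactness.* Put $d^k=z^{k+1}-z^k$. By (6) and the choice of $k_0$,

$$\sum_{k\ge k_0}\|d^k\|^2\le\eta^3f(y_0),\qquad|Ez^k-h|^2=O(\eta)\quad(k\ge k_0). \tag{22}$$

Let $\xi_\eta(\cdot)$ be the piecewise affine function with value $\xi^k$ at time $(k-k_0)\eta^3$. By (22), $\int|\dot\xi_\eta|^2\le f(y_0)$. So $\xi^k$ is bounded in the stated range. Then $\sigma^k$ is bounded too, because it is nonnegative and satisfies (20) with a vanishing error. The Schwarz inequality and $|d^k|\le\|d^k\|/\eta$ also give

$$\sum_{k=k_0}^{k(T)}|d^k|=O(1/\eta). \tag{23}$$

Every sequence $\eta\to0$ has a subsequence along which $\xi_\eta$ converges uniformly on $[0,T]$ and $\dot\xi_\eta$ converges weakly in $L^2$. By (22), every accumulation point of $z^{k(t)}$ or of $z^{k(t)+1}$ belongs to $\Sigma$. Hence the limit of $\xi_\eta$ has the form $J(y(t)-y_0)$, with $y(0)=y_0$ and $y(t)\in\operatorname{dom}\varphi$. For the same reason,

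$$\liminf\sigma_1^{k(t)}\ge\varphi(y(t)),\qquad\liminf\sigma_1^{k(t)+1}\ge\varphi(y(t)). \tag{24}$$

*The limiting inequality.* Write $F(z)=\frac12|x(z)|^2+\rho\eta^3\sigma_1$, where $x(z)=(\sum_l\xi_l,\ \eta(Ez-h))$. The map $x$ is affine and vanishes on $\Sigma$.

Fix $y'\in\operatorname{dom}\varphi$ and a point $z'=(\xi',\sigma')\in\Sigma$ with $\xi'=J(y'-y_0)$ and $\sigma_1'=\varphi(y')$. Then

$$\langle\nabla F(z^k),z'-z^{k+1}\rangle=-\langle x(z^k),x(z^{k+1})\rangle+\rho\eta^3\big(\varphi(y')-\sigma_1^{k+1}\big).$$

The first term on the right is at most $\frac14|x(z^{k+1})-x(z^k)|^2\le n_p\|d^k\|^2$. So, for $k_0\le k\le k(T)$, (7) gives

$$\langle B_0(\xi^{k+1}-\xi^k),\ \xi'-\xi^{k+1}\rangle+\rho\eta^3\big(\varphi(y')-\sigma_1^{k+1}\big)\ \ge\ -n_p\|d^k\|^2-O(\eta^2)|d^k|.$$

Let $0\le t'<t''\le T$, and sum over $k(t')\le k<k(t'')$. By (22) and (23), the right side sums to $O(\eta)$. In the first sum on the left, a weakly convergent derivative is paired with a uniformly convergent function, so we may pass to the limit. For the second sum we use (24) and Fatou's lemma. With (19) we obtain

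$$\int_{t'}^{t''}\big[\beta(\dot y,\ y'-y)+\varphi(y')-\varphi(y)\big]\,dt\ge0.$$

The interval is arbitrary, so the integrand is nonnegative almost everywhere. Let $y'$ run through a countable dense subset of $\operatorname{dom}\varphi$. Since $\varphi$ is continuous on its domain, we get (18).

By Proposition 4.5, $y=\hat y$ for every such subsequence. The assertions follow, using (24) and $\varphi\ge f$. □

**Theorem 5.1.** For every $\omega\in(0,2)$ there are $\kappa>0$ and $n_0$ with the following property. For each $n\ge n_0$ there is a solvable problem (1) in $n$ variables, with $M$ symmetric positive semidefinite and $m_{ii}=1$, such that the cyclic SOR sequence with parameter $\omega$ and $z^0=0$ satisfies both inequalities in (2).

**Proof.** Consider (21), and let $d$ be the least norm $\|\cdot\|$ of a solution. By Proposition 5.2 the sequence is not constant for small $\eta$, so the origin is not a solution and $d>0$. As $\eta\to0$,

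$$d^2\le\|z^*\|^2\to|2\sqrt\mu\,e_0-y_0|^2=\mu+p\le2\mu,\qquad\|r\|\to1.$$

The vector $r$ belongs to the feasible orthant, and $F$ is constant along every line parallel to $r$. Taking $z'=z^{k+1}+r$ in (7) shows that $\langle Bz^k,r\rangle$ is nondecreasing in $k$. By Proposition 5.2 and (19), the limit $z^\infty$ of the sequence satisfies

$$\langle Bz^\infty,r\rangle\ge\langle Bz^{k(T)},r\rangle\to\rho\,\beta(y_N-y_0,e_0)=\rho\sqrt\mu\,(\lambda^N-1).$$

By (8), for small $\eta$,

$$\frac{\|z^\infty\|}d\ge\frac{\rho\,(\lambda^N-1)}{2(n_p+1/\omega)}. \tag{25}$$

Next let $\tau=t_N-t_{N-1}$, and let $t$ be the midpoint of $[t_{N-1},t_N]$. Then $t\ge\tau/2$, and (17) gives $f(\hat y(t))\ge|y_N-y_{N-1}|^2/(2\tau)$. Since $F(z^k)\ge\rho\eta^3\sigma_1^k$, Proposition 5.2 yields

$$\liminf_{\eta\to0}\,k(t)\,F(z^{k(t)})\ge\rho\,t\,f(\hat y(t))\ge\frac\rho4|y_N-y_{N-1}|^2\ge\frac{\rho\mu\lambda^{2N}}{256p^2}.$$

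Hence, for small $\eta$,

$$\sup_k\frac{k\,(F(z^k)-F^*)}{d^2}\ge\frac{\rho\,\lambda^{2N}}{600p^2}. \tag{26}$$

Fix $\eta$ so that (25) and (26) hold, and scale the variables to obtain a unit diagonal. This preserves the starting point and turns $\|\cdot\|$ into the Euclidean norm. We have

$$\lambda^N\ge\exp\Big(\frac N{8p}\Big)=\exp\Big(\frac{2^p-1}{2p}\Big),$$

and $n_p\le A_\omega p^2$ for a constant $A_\omega$ that depends only on $\omega$.

Given a large $n$, take $p=\lfloor\sqrt{n/A_\omega}\rfloor$. Add $n-n_p$ uncoupled variables with $m_{ii}=1$ and $b_i=0$, which remain zero. Then (25) and (26) give (2) for any positive $\kappa<(\ln2)/\sqrt{A_\omega}$ and all large $n$. □

## 6. Final Remarks

1) The sign constraints are essential. Suppose that cyclic SOR is applied to a consistent system $Mz+b=0$, and let $z^*$ be the solution nearest to $z^0$. Each vector $B(z^{k+1}-z^k)$ is orthogonal to $\ker M$, and $e=z^\infty-z^*$ belongs to $\ker M$. Hence

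$$\rho|e|^2=\langle Be,e\rangle=\langle B(z^0-z^*),e\rangle,$$

and (8) gives $|e|\le(n+1/\omega)\,d/\rho$.

2) Uniqueness of the solution does not prevent the long excursion. In the example of Theorem 5.1, let $z^*$ be the solution of least norm, and replace $(M,b)$ by $(M+\delta I,\ b-\delta z^*)$. The matrix becomes positive definite, and $z^*$ becomes the only solution. Any fixed iterate depends continuously on $\delta$. So, for small $\delta>0$, some iterate has norm at least $\frac12\exp(\exp(\kappa\sqrt n))\,|z^*|$.

3) The construction uses widely separated scales, and the parameter $\eta$ is obtained by compactness. It makes no assertion about matrices of moderate condition number or about data with few digits.

## References

[1] X. ALLAMIGEON, P. BENCHIMOL, S. GAUBERT and M. JOSWIG, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom., 2: 140-178 (2018).

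[2] H. ATTOUCH, J. BOLTE and B. F. SVAITER, Convergence of descent methods for semi-algebraic and tame problems, Math. Programming, 137: 91-129 (2013).

[3] J.-B. BAILLON, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal., 28: 369-376 (1978).

[4] A. BECK and M. TEBOULLE, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci., 2: 183-202 (2009).

[5] A. BECK and L. TETRUASHVILI, On the convergence of block coordinate descent type methods, SIAM J. Optim., 23: 2037-2060 (2013).

[6] A. BEN-TAL and A. NEMIROVSKI, On polyhedral approximations of the second-order cone, Math. Oper. Res., 26: 193-205 (2001).

[7] J. BOLTE and E. PAUWELS, Curiosities and counterexamples in smooth convex optimization, Math. Programming, 195: 553-603 (2022).

[8] D. D'ACUNTO and K. KURDYKA, Bounding the length of gradient trajectories, Ann. Polon. Math., 127: 13-50 (2021).

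[9] A. R. De PIERRO and A. N. IUSEM, On the convergence of SOR and JOR type methods for convex linear complementarity problems, Relatório Técnico 08/90, IMECC–UNICAMP, Campinas (1990).

[10] M. HONG, X. WANG, M. RAZAVIYAYN and Z.-Q. LUO, Iteration complexity analysis of block coordinate descent methods, Math. Programming, 163: 85-114 (2017).

[11] Y. KAMRI, F. GLINEUR, J. M. HENDRICKX and I. NECOARA, On the worst-case analysis of cyclic block coordinate descent type algorithms, arXiv:2507.16675 (2025).

[12] V. KLEE and G. J. MINTY, How good is the simplex algorithm?, in Inequalities III, Academic Press, New York, 159-175 (1972).

[13] Z.-Q. LUO and P. TSENG, On the convergence of a matrix splitting algorithm for the symmetric monotone linear complementarity problem, SIAM J. Control Optim., 29: 1037-1060 (1991).

[14] Z.-Q. LUO and P. TSENG, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, SIAM J. Optim., 2: 43-54 (1992).

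[15] O. L. MANGASARIAN, Solution of symmetric linear complementarity problems by iterative methods, J. Optim. Theory Appl., 22: 465-485 (1977).

[16] R. SUN and Y. YE, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, Math. Programming, 185: 487-520 (2021).
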